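# Fast Mixing and Hardness of Volume Estimation for BiLipschitz Incompressible Deformations of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BallWalk mixes fast from a warm start on biLipschitz measure-preserving images of convex bodies. We prove that estimating the volume of such an image takes superpolynomially many oracle calls, even if exact uniform samples are available in addition to membership queries. For every $\nu$ there is $c>0$ such that, in large dimension $n$, $n^\nu$ calls do not suffice for an approximation within a factor $e^{cn}$. This holds when the convex body lies between balls of radius $1$ and $n$ and the global biLipschitz constant is at most $n^{1/\nu}$.

## 1 Introduction

Dyer, Frieze and Kannan (1991) used a fast mixing random walk to estimate the volume of a convex body. The sampling half of their result extends well beyond convexity. Chandrasekaran et al. (2010) treat star-shaped bodies with a large kernel. Abbasi-Yadkori et al. (2017) analyze Hit-and-Run on biLipschitz measure-preserving images of a ball whose boundary has low curvature. Abbasi-Yadkori (2016) shows that the BallWalk mixes fast on such images of convex bodies with no curvature assumption. Vempala and Wibisono (2026) sample from a warm start under isoperimetry and volume growth alone. We show that the volume half fails for biLipschitz measure-preserving images.

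Let $\mathcal C_n(L)$ consist of the sets $\Omega'=g(\Omega)\subset B(0,n)$, where $\Omega\subset\mathbb R^n$ is a convex body, $B(0,1)\subset\Omega\subset B(0,n)$, the mapping $g$ preserves volume, and
$$
L^{-1}|x-y|\le |g(x)-g(y)|\le L|x-y|\qquad\text{for all }x,y\in\Omega. \tag{1}
$$
This is the embedding assumption of Abbasi-Yadkori et al. (2017). An *oracle call* either tests membership in $\Omega'$ or returns an independent uniform point of $\Omega'$. Computation is unrestricted.

**Theorem 1.** *For every $\nu\ge1$ there is $c>0$ such that the following holds for all large $n$. For any randomized algorithm making at most $n^\nu$ oracle calls, there is $\Omega'\in\mathcal C_n(n^{1/\nu})$ on which its output is within a factor $e^{cn}$ of $\mathrm{vol}(\Omega')$ with probability at most $1/2+1/n$.*

So no volume algorithm for this class is polynomial in $n$ and $L$. We do not prove an exponential query bound, and we make no claim for constant $L$ or for boundaries of low curvature.

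For convex bodies, superpolynomial lower bounds are known for deterministic algorithms (Bárány and Füredi, 1987) and for algorithms that see only random points (Eldan, 2009). Block and Shetty (2026) separate sampling from estimation in an importance sampling model. Closer to our method are lower bounds for counting the vertices of a graph, which compare locally similar graphs of different sizes (Kanade et al., 2017; Ben-Hamou et al., 2017).

The obstacle to such a comparison here is topological. Bodies in $\mathcal C_n(L)$ are contractible, so they have no nontrivial connected covers. Nor can one make a cover contractible by cutting it along undetectably thin cracks, because the first inequality in (1) applies to all pairs of points. We overcome this in the following form.

**Proposition 2.** *For every integer $\nu\ge1$ there is $c_1$ such that the following holds for all large $k$, with $L=e^{c_1k}$. There are convex bodies $\Omega_0,\Omega_1\subset\mathbb R^d$, $d\le c_1k$, and random measure-preserving $L$-biLipschitz mappings $g_j$ on $\Omega_j$ such that:*

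1. *$\Omega_j\supset B(0,1)$, and both $\Omega_j$ and $g_j(\Omega_j)$ lie in $B(0,L)$;*
2. *$\mathrm{vol}(\Omega_1)\ge2^{k-1}\mathrm{vol}(\Omega_0)$;*
3. *$L^\nu$ oracle calls distinguish $g_0(\Omega_0)$ from $g_1(\Omega_1)$ with advantage at most $L^{-\nu}$.*

*Proof of Theorem 1.* We may assume $\nu\ge2$ is an integer. Apply the proposition with $2\nu^2$ in place of $\nu$, and take the largest $k$ with $L\le n^{1/\nu}$. Then $L^{2\nu^2}\ge n^\nu$. Form the product of $\lfloor n/d\rfloor$ independent copies of $g_j(\Omega_j)$, and pad it with factors $[-1,1]$. It belongs to $\mathcal C_n(n^{1/\nu})$. Changing one factor at a time shows that the algorithm distinguishes $j=0$ from $j=1$ with advantage at most $n^{1-\nu}\le1/n$. The two volumes differ by a factor greater than $e^{2cn}$, where $c=1/(8c_1)$. Hence the two success probabilities sum to at most $1+1/n$. ∎

Here is a sketch of the proof of Proposition 2. We thicken a complex whose cells of type $S\subset\{1,\dots,s\}$ carry a label for each nonempty $T\subset S$. The label takes $m_T$ values, and $m_T$ alternates between $b^k$ and $(2b)^k$ with the parity of $|T|$. Switching the parity multiplies the number of cells of every type by $2^k$. It leaves the products $m_Tm_{T\cup\{i\}}$, $i\notin T$, unchanged. After a random incompressible flow, these products are all that an algorithm can measure.

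The complex is not contractible, but its holes have high dimension. We can therefore fill them with a set whose relative volume is a high power of $1/L$, and hide this set. Section 2 constructs the filling, Section 3 constructs the flow, and Section 4 proves indistinguishability.

### 1.1 Notation

We write $B^m$ for the closed unit ball of $\mathbb R^m$ and $\|\cdot\|$ for the maximum norm. An integer $q\ge3$, chosen at the end, determines
$$
l=2^q+q,\qquad s=q(l+2),\qquad \delta=1/(4s).
$$
Let $\mathcal T$ be the family of nonempty subsets of $[s]$. The letter $C$ denotes constants depending only on $q$. **An exponent written $O(1)$ is absolute and does not depend on $q$.**

## 2 Measure-Preserving Mappings with a Hidden Part

Let $I=\mathcal T\times\{1,2\}$ and $M=B^s\times[0,1]^I$, with points $m=(x,p)$. The faces of $M$ are products of the open ball or the sphere with open faces of the cube. Fix three smooth functions from $[0,\infty)$ to $[0,1]$:

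- $\alpha$ is concave, $\alpha(0)=0$, and $\alpha=1$ on $[\delta,\infty)$;
- $\beta$ is nonincreasing, equals $1$ near $0$, and vanishes on $[1/2,\infty)$;
- $\chi$ is nondecreasing, vanishes on $[0,1/2]$, and equals $1$ near $1$.

For $x\neq0$ put $\theta_i=x_i^2/|x|^2$ and $\psi_S(\theta)=\prod_{i\in S}\alpha(\theta_i)\prod_{i\notin S}(1-\alpha(\theta_i))$. Thus $\psi$ is the law of a random subset of $[s]$. This subset always contains the nonempty set $P(\theta)=\{i:\theta_i\ge\delta\}$. Define the smooth function
$$
F(x,p)=\chi(|x|)\sum_S\psi_S(\theta)\prod_{\emptyset\ne T\subset S}\beta(p_{T,1})\beta(p_{T,2}).
$$
By Sard's theorem, some $\gamma\in(0,1/2)$ is a regular value of $F$ on every face. Put $N=\{F\ge\gamma\}$ and $E=\{F=\gamma\}$. The set $N$ is connected: decreasing $p$ to $0$ and increasing $|x|$ to $1$ does not decrease $F$, and ends on a sphere where $F=1$.

A function is *$\Lambda$-tame* if it is $\Lambda$-Lipschitz with values in $[1/\Lambda,\Lambda]$. A homeomorphism of $M$ is *$\Lambda$-tame* if it preserves every face, and both it and its inverse are $\Lambda$-Lipschitz and multiply each $p_\iota$ by a $\Lambda$-tame function. For a homeomorphism of $M\times\mathbb R^q$, with points $(m,u)$, we require the same on each set $\{|u|\le R\}$, $R\ge1$, with $\Lambda R^5$ in place of $\Lambda$. We also require that it change $|u|$ by a factor at most $\Lambda$.

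**Proposition 3.** *Let $w$ be an $A$-tame function on $M$, with $A\ge2$, and let $0<r<1/2$. There are $R_*\in[A^{-C},A^C]$ and an $A^Cr^{-O(1)}$-tame homeomorphism $\Gamma$ of $M\times\mathbb R^q$, preserving $w(m)\,dm\,du$, such that*
$$
\Gamma(M\times R_*B^q)\quad\text{and}\quad N\times B^q
$$
*coincide outside the tube $\{|u|\le A^Cr\}$.*

The tube has relative volume at most $A^Cr^q$, whereas the power of $r$ in the distortion does not grow with $q$. We need three lemmas. The first bounds Morse indices by concavity, in the spirit of Andreotti and Frankel (1959).

**Lemma 4.** *Let $\epsilon\in\{0,1\}^I$ have fewer than $q$ ones, and let $F_\epsilon=F(\cdot,\epsilon)$ on the unit sphere. There are Morse functions $f_\epsilon$, arbitrarily $C^2$-close to $F_\epsilon$, whose Hessian has at least $q$ positive eigenvalues at every critical point where $F_\epsilon\le1/2$.*

*Proof.* Let $\mathcal A$ consist of the sets $T$ with $\epsilon_{T,1}=1$ or $\epsilon_{T,2}=1$. Then $|\mathcal A|<q$, and $G(\theta)=1-F_\epsilon$ is the probability that the random subset contains a member of $\mathcal A$. Call $i$ *free* if it lies in no member of $\mathcal A$ of size at most $l+1$. At least $q$ elements are free. For small $\eta>0$, put
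$$
H=G-\eta\Big(\sum_i\theta_i^2+3\sum_{i\text{ free}}\theta_i\Big).
$$
Consider a critical point of $H$ on the sphere with $G>0$, and let $S$ be its support. We find $q$ negative Hessian directions.

Suppose $|S|>l$. Work on the open simplex with support $S$, in the coordinates $\theta$. Partition $S$ into at most $2^{q-1}$ classes $U$ according to membership in the sets of $\mathcal A$. Then $G$ is a nondecreasing function of the concave functions $\sum_{i\in U}\log\alpha(\theta_i)$. The common kernel of their differentials has dimension at least $|S|-1-2^{q-1}\ge q$. On this kernel the Hessian of $G$ is nonpositive, so that of $H$ is negative definite.

Suppose $|S|\le l$. The derivatives $\partial H/\partial\theta_i$, $i\in S$, have a common value $\lambda$. Since $G>0$, the set $S$ contains a member of $\mathcal A$, whose elements are not free. As $G$ is nondecreasing, $\lambda\ge-2\eta$. If $i$ is free, no member of $\mathcal A$ inside $S\cup\{i\}$ contains $i$. Hence $\partial G/\partial\theta_i=0$ and $\partial H/\partial\theta_i\le-3\eta<\lambda$. So the free elements lie outside $S$. In their directions $x_i$ the Hessian is diagonal, with entries $2(\partial H/\partial\theta_i-\lambda)<0$.

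By compactness of $\{F_\epsilon\le1/2\}$, any sufficiently close Morse approximation of $1-H$ has the required property. ∎

The next lemma gives a volume analogue of a Liouville vector field. It expands volume much faster than length.

**Lemma 5.** *There are a smooth positive density $\omega$ on $M$ and a smooth field $X$, tangent to all faces, with $XF>0$ on $E$ and $\mathrm{div}_\omega X=1$ on $\{F\le1/2\}$. Let $\Phi_t$ be its flow. For an orbit segment of duration $|t|$ inside $\{F\le1/2\}$, the derivative $D\Phi_t$, the ratios $(p_\iota\circ\Phi_t/p_\iota)^{\pm1}$, and the gradients of their logarithms are bounded by $Ce^{2|t|/q}$.*

*Proof.* For vertices $\epsilon$ with at least $q$ ones, let $f_\epsilon$ be any Morse approximation of $F_\epsilon$. Take smooth cutoffs $\zeta_\epsilon(p)$ with disjoint supports, equal to $1$ near $\epsilon$. Put
$$
f=F+\eta\Big(|x|^2-\sum_\iota p_\iota\Big)+\chi(|x|)\sum_\epsilon\zeta_\epsilon(p)\,(f_\epsilon-F_\epsilon)(x/|x|).
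$$
Choose $\eta$ small, and then the approximation errors much smaller. The field
$$
X_0=\Big((\mathrm{Id}-xx^\top)\nabla_xf,\ \big(p_\iota(1-p_\iota)\partial_\iota f\big)_\iota\Big)
$$
is tangent to all faces. It satisfies $X_0F>0$ on $E$, because $\gamma$ is a regular value. Also $X_0f>0$ except at critical points of $f$ on faces.

The function $f$ has negative derivative in each $p_\iota$, and positive radial derivative for $x\ne0$. So at a critical point, $p$ is a vertex and $|x|\in\{0,1\}$. There are finitely many critical points. Near each, $f$ is a constant plus terms $\pm t_i$ in boundary coordinates and $\pm t_i^2$ in interior coordinates. If $F\le1/2$ at the point, at least $q$ signs are positive. They come from $x$ if $x=0$, from the coordinates $1-p_\iota$ if $p$ has at least $q$ ones, and from Lemma 4 otherwise.

Using a partition of unity, replace $X_0$ near each critical point by $\sum\lambda_it_i\partial_i$. Here $\lambda_i=1$ for positive signs and $\lambda_i=-1/\dim M$ for negative signs. The stated properties of $X_0$ persist. Choose a density $\omega_0$ and a metric that are standard in these charts. For large $\lambda$,
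$$
D=\mathrm{div}_{\omega_0}X_0+\lambda X_0f\ \ge\ q-1\qquad\text{on }\{F\le1/2\}.
$$
Extend $D$ from this set to a smooth positive function. Set $X=X_0/D$ and $\omega=De^{\lambda f}\omega_0$. Then $\mathrm{div}_\omega X=1$ on $\{F\le1/2\}$.

In small neighborhoods of the critical points in this set, $DX$ and the smooth functions $(Xp_\iota)/p_\iota$ are bounded by $2/q$. Elsewhere in the set, $Xf$ is bounded below, so an orbit spends total time at most $C$ there. The bounds follow from Grönwall's inequality and from $\frac{d}{dt}\log p_\iota=(Xp_\iota)/p_\iota$. ∎

The third lemma is a quantitative form of the argument of Moser (1965).

**Lemma 6.** *Let $Z$ be $M$ or $N$. Let $\rho_0,\rho_1$ be $A$-tame densities on $Z$ of equal mass, with $A\ge2$. There is an $A^C$-tame homeomorphism of $M$, with $A^C$-tame Jacobian, that preserves $Z$ and pushes $\rho_0$ to $\rho_1$.*

*Proof.* Cover $Z$ by finitely many coordinate boxes. In each box, use as coordinates the defining functions of the boundary pieces it meets. These are among $p_\iota$, $1-p_\iota$, $1-|x|^2$ and, if $Z=N$, the function $F-\gamma$.

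A *move* changes a density in a fixed compact part of a box and preserves its integrals on lines parallel to one axis. It is realized by the increasing rearrangement on these lines. If the old and new densities are $A^C$-tame, then so are this mapping and its Jacobian. Indeed, in the chart the Jacobian is a quotient of the two densities. When the moving coordinate is $p_\iota$ and starts at $0$, the ratio $p'_\iota/p_\iota$ is a quotient of their averages. If $Z=N$, extend the mapping across $E$ by reflection in the coordinate $F-\gamma$.

Write $\rho_0$ as $1/(2A)$ plus nonnegative pieces supported in the boxes. Replace a piece $f$ by $\zeta(t_i)\int f\,dt_i$, for each coordinate in turn, where $\zeta$ is a fixed smooth probability density. These moves turn the piece into a multiple of a fixed bump in its box. Moves are reversible, so this bump can be turned into a fixed bump in the overlap with another box. Since $Z$ is connected, $C$ moves collect all pieces into one bump. All intermediate densities are at least $1/(2A)$ and are $A^C$-tame. Do the same for $\rho_1$, and compose with the inverse. ∎

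*Proof of Proposition 3.* If a homeomorphism $H$ of $M$ pushes a density $\omega_1$ to $\rho^q\omega_2$, then its *lift*
$$
(m,u)\mapsto\big(H(m),\rho(H(m))\,u\big)
$$
pushes $\omega_1\,du$ to $\omega_2\,du$. We start from $M\times B^q$ and apply five mappings. Each satisfies the tameness bounds with $R$ in place of $R^5$.

*Step 1.* Multiply $w$ by a constant so that it has the mass of $\omega$. Use Lemma 6 to push $w$ to $\omega$, leaving $u$ fixed.

*Step 2.* Orbits cross $E$ only into $N$. Give the point $\Phi_t(z)$, $z\in E$, the coordinates $z$ and $a=e^t-1$. Fix $a_0<1/2$ so small that $F\le1/2$ for $-1<a\le3a_0$. In this range $\omega$ is the product of $da$ and a measure on $E$. Put
$$
\rho(a)=\max\{r,\ R_0\min(a/a_0,1)\}\qquad(a\le2a_0),
$$
and let $\rho$ go linearly from $R_0$ to $1$ on $[2a_0,3a_0]$. Choose $R_0\in[1,C]$ so that $\int_{-1}^{3a_0}\rho^q=1+3a_0$. Set $\rho=r$ on the rest of $M\setminus N$ and $\rho=1$ on the rest of $N$.

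Let $H$ move $a$ to the value $a'$ with $\int_{-1}^{a'}\rho^q=1+a$. Where $1+a\le r^q$, this is $\Phi_{q\log(1/r)}$. Use the same flow map on the rest of $M\setminus N$, and the identity on the rest of $N$. Then $H$ is a homeomorphism pushing $\omega$ to $\rho^q\omega$.

The flow times are at most $q\log(1/r)+C$, so the bounds in Lemma 5 are $Cr^{-2}$. By transversality to $E$, the gradient of the time coordinate $t$ is also at most $Cr^{-2}$ on the range $r^q\le1+a\le1+3a_0$. The new time coordinate $t'$ satisfies
$$
\frac{dt'}{dt}=\frac{\int_{-1}^{a'}\rho^q}{(1+a')\rho(a')^q}\in[r/C,\ C].
$$
So $H$ and its lift are $Cr^{-O(1)}$-tame. The lift preserves $\omega\,du$ and turns the body into $\{|u|\le\rho(m)\}$.

*Step 3.* We flatten the sloping part. Take a smooth cutoff $\zeta$, supported in $(-a_0,2a_0)$ and equal to $1$ on $[0,a_0]$. For each $u$, run the field $-\zeta(a)\partial_a$ for time $a_0\min(|u|/R_0,1)$. Outside $\{|u|\le r\}$, the body becomes $\{m\in N,\ |u|\le\rho_1(m)\}$. Here $\rho_1=R_0$ for $0\le a\le2a_0$ and $\rho_1=\rho$ elsewhere in $N$.

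The measure becomes $D(a,|u|)\,\omega\,du$, where $D$ is $C$-tame and equals $1$ off the support of $\zeta$. Restore it by the radial mapping
$$
u\mapsto u\Big(\int_0^1D(a,t|u|)\,qt^{q-1}dt\Big)^{1/q}.
$$
Both mappings are $C$-tame. Outside $\{|u|\le Cr\}$, the body is now $\{m\in N,\ |u|\le\rho_2(m)\}$ with $\rho_2$ a $C$-tame function.

*Step 4.* Use Lemma 6 on $N$ to push $\rho_2^q\omega$ to a multiple of $w$. Lift this mapping so that it pushes $\omega\,du$ to $w\,du$. Outside a tube of radius $A^Cr$, the body becomes the product of $N$ and a ball with radius in $[A^{-C},A^C]$. Conjugating the whole composition by a dilation of $u$ makes this radius $1$. ∎

## 3 Incompressible Flows along a Random Complex

Let $\kappa$ be a large integer depending on $q$, and put $J=2^{s+3}(\kappa+1)$. Choose an integer $h\ge10J$, large in terms of $q$ and $\kappa$. Put
$$
b=h^\kappa,\qquad \ell=2bh,\qquad K=4(2b)^k.
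$$
The integer $k$ tends to infinity with $q,\kappa,h$ fixed. For $j\in\{0,1\}$, let $b_T=2b$ if $|T|\equiv j\pmod2$, and $b_T=b$ otherwise. Let $m_T=b_T^k$.

### 3.1 A periodic body

Let $Y=[-\ell,\ell]^k\times[-h,h]^2$. Write $y=(y_T)_{T\subset[s]}$, where $y_\emptyset\in\mathbb R^k$ and $y_T=(y_{T,1},y_{T,2})\in Y$ for $T\in\mathcal T$.

Cut the range of $y_{T,1}$ into a grid of $m_T$ equal cubes. Regard the range of $y_{T,2}$ as a single cube. For $\iota\in I$, let $d_\iota\in\{k,2\}$ be the dimension of these cubes and $h_\iota\in\{h,2h\}$ their half-side. If $c$ is the center of the cube containing $y_\iota$, define $p_\iota\in[0,1]$ by
$$
\|y_\iota-c\|^{d_\iota}=V_\iota(p_\iota),\qquad V_\iota(p)=2p+(h_\iota^{d_\iota}-2)(2p-1)_+^2 .
$$
Lebesgue measure is the product of $w\,dp$, where $w=\prod_\iota V_\iota'(p_\iota)$, and a measure on the choices of cubes and directions. The function $w$ is $A$-tame for some $A=h^{Ck}$.

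Take $\Gamma$ and $R_*$ from Proposition 3. Let $\Gamma$ act on $(x,y,u)$ by fixing $y_\emptyset$ and multiplying each $y_\iota-c$ by $(V_\iota(p'_\iota)/V_\iota(p_\iota))^{1/d_\iota}$, where $p'$ is the new value of $p$. This action preserves volume. It is continuous across cube boundaries, since $p_\iota=1$ is preserved. The ratios $p'_\iota/p_\iota$ and $V_\iota(p)/p$ are tame. So the action and its inverse are $A^Cr^{-O(1)}$-Lipschitz on a convex set containing the convex body
$$
\Omega_j=B^s\times[-1,1]^k\times Y^{\mathcal T}\times R_*B^q
$$
and its image. Outside $\{|u|\le A^Cr\}$, this image coincides with $Z_j^0\times B^q$, where
$$
Z_j^0=\{(x,y):\ \|y_\emptyset\|\le1,\ F(x,p(y))\ge\gamma\}.
$$
The set $Z_j^0$ fills at least a fraction $A^{-C}$ of $B^s\times[-1,1]^k\times Y^{\mathcal T}$. We claim that
$$
\mathrm{vol}(Z_1^0)=2^k\,\mathrm{vol}(Z_0^0). \tag{2}
$$

Define $\varphi(y',y'')=\beta(\|y'\|^k/2)\,\beta(\|y''\|^2/2)$ on $\mathbb R^k\times\mathbb R^2$. It is supported in $[-1,1]^{k+2}$. The function $\varphi_T=\beta(p_{T,1})\beta(p_{T,2})$ is a sum of $m_T$ disjointly supported translates of $\varphi$. For uniform $y$, the $\varphi_T$ are independent, and the law of $\varphi_T$ on $(0,1]$ is $m_T$ times a fixed measure.

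Fix $x$ and $i\in P(\theta)$. Then $F$ depends only on $\varphi_{\{i\}}$ and the products $\varphi_T\varphi_{T\cup\{i\}}$ with $i\notin T\ne\emptyset$. It vanishes when $\varphi_{\{i\}}=0$. The laws of the products do not depend on $j$, because $m_Tm_{T\cup\{i\}}$ does not. Passing from $j=0$ to $j=1$ multiplies $m_{\{i\}}$ by $2^k$. This proves (2).

### 3.2 The random complex

We use a variant, with parallel cells, of the multi-parameter random complexes of Costa and Farber (2016).

A *cell of type* $S\in\mathcal T$ is a tuple $\sigma=(\sigma_T)_{\emptyset\ne T\subset S}$ of labels in $[K]$. Its *faces*, which include itself, are its restrictions $\sigma|_U$ to the subsets of $U$, for $\emptyset\ne U\subset S$. Cells of type $S$ that differ only in $\sigma_S$ form a *sibling class*.

Give each cell an independent uniform *priority* in $[0,1]$. In every sibling class of type $S$, *keep* the $m_S$ cells of smallest priority. Assign to them, in order of priority, the $m_S$ grid centers $c(\sigma)$ for the variable $y_{S,1}$. A cell is *live* if all its faces are kept. The rule $\sigma\mapsto(c(\sigma|_T))_T$ is a bijection from live cells of type $S$ to tuples of grid centers.

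Independently, give each cell of type $S$ independent *marks* $\xi_T(\sigma)$, uniform in $[-\ell/2,\ell/2]^k$, for all $T\subset S$ including $\emptyset$. A *chain weight* is a probability vector $\lambda$ supported on a chain of nonempty subsets of $S$. Some set $P^*$ has $\lambda_{P^*}\ge1/s$. For $T\subset S$, put
$$
z_T(\sigma,\lambda)=\sum_P\lambda_P\,\xi_T(\sigma|_{T\cup P}).
$$
For live $\sigma$ and $\tau\in[0,1]$, put $z_T(\sigma,\lambda,\tau)=(1-\tau)c(\sigma|_T)+\tau z_T(\sigma,\lambda)$, with $c=0$ when $T=\emptyset$.

Let $\mathcal G$ join two cells of the same type if their vectors $z(\cdot,\lambda)$ are within $\|\cdot\|$-distance $16$ for some $\lambda$. Let $\mathcal G'$ join two live cells of the same type if their vectors $z(\cdot,\lambda,\tau)$ are within $16$ for some $(\lambda,\tau)$.

**Lemma 7.** *With probability at least $1-1/K$, every component of $\mathcal G$ and of $\mathcal G'$ has at most $J$ cells.*

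*Proof.* Fix the priorities. Values $\tau<h/(4\ell)$ produce no edges, since grid centers are $2h$-separated. After replacing $16$ by $17$, we may restrict the remaining $(\lambda,\tau)$ to a finite net independent of $k$.

A larger component contains $J+1$ distinct cells, each after the first adjacent to an earlier one. We count such sequences in expectation. Given the earlier cells and their marks, specify a neighbor of the next cell $\sigma$, a net point, and the faces that $\sigma$ shares with earlier cells. The number of choices is bounded independently of $k$. Call the other faces fresh. The cell $\sigma$ itself is fresh, and so is any face containing a fresh one.

For fresh $\sigma|_U$, the vectors $z_U(\sigma,\lambda)$ are independent of each other and of all earlier marks. Each $\tau z_U$ has an independent summand uniform on a cube of side $\varrho\ge\tau\ell/s$. Sum over the label $\sigma_U$ the probability that block $U$ lands within $17$ of its target. For $\mathcal G$, or for $\tau\ge1/2$, this sum is at most $K(68s/\ell)^k$. For $\mathcal G'$ with $\tau\le1/2$, the points $(1-\tau)c$ form an $h$-separated grid and $\varrho\ge h/(4s)$. The sum is then at most
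$$
(34/\varrho)^k\big(1+(\varrho+34)/h\big)^k.
$$
Both bounds are at most $(C/h)^k\le h^{-k/2}$. Summing over the fresh labels from the top down gives at least one such factor for each added cell. The expected number of sequences is thus at most a constant times $K^{2^s}h^{-kJ/2}$, which is below $1/K$ for large $k$. ∎

If this event fails, let $g_j$ be the identity. From now on assume it holds. Let $\mathrm{col}'(\sigma)\in[J]$ be the lexicographic rank of a live cell in its component of $\mathcal G'$. Define $\mathrm{col}(\sigma)\in[J]$ in the same way from the graph on live cells given by the rule for $\mathcal G$ with $7$ in place of $16$.

### 3.3 The flow

Put $P_a(\theta)=\{i:\theta_i>a\}$. Let $\lambda(\theta)$ be the law of $P_a(\theta)$ for $a$ uniform in $[2\delta,3\delta]$. It is Lipschitz in $\theta$. Call a set *admissible* if it contains $P_{2\delta}(\theta)$. Then $\lambda(\theta)$ is a chain weight for every admissible type.

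Fix $x\ne0$. For a live cell $\sigma$ of admissible type $S$, define a path $y^\sigma(t)=(y_T^\sigma(t))_{T\subset S}$, $0\le t\le3$, in three linear stages.

1. The first $k$ coordinates of block $T$ stay at $c(\sigma|_T)$. For $T\neq\emptyset$, the last two move from $0$ to $7\big(\mathrm{col}'(\sigma|_T),\mathrm{col}(\sigma|_T)\big)$.
2. The first $k$ coordinates follow $z_T(\sigma,\lambda(\theta),\tau)$ as $\tau$ goes from $0$ to $1$.
3. The coordinate holding $\mathrm{col}'$ returns to $0$.

Distinct live cells of the same type remain at distance at least $7$. In the first stage their grid centers separate them. In the other stages, either the first $k$ coordinates of some block or a color coordinate separates them. The path of an admissible face is the restriction of the path of the cell.

We now build a divergence-free field that moves a cube rigidly. In $\mathbb R^D$, $D\ge3$, let $\varrho(y)$ be the $\ell^D$ norm. Take a smooth $\zeta$ equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For a velocity $\mathbf a$, put
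$$
W(y;\mathbf a)=\zeta(\varrho)\,\mathbf a+\frac{\zeta'(\varrho)}{D-1}\Big(\varrho\,\mathbf a-(\nabla\varrho\cdot\mathbf a)\,y\Big).
$$
By homogeneity of $\varrho$, the two summands have divergences $\pm\zeta'(\varrho)\nabla\varrho\cdot\mathbf a$, so $\nabla\cdot W=0$. We have $W=\mathbf a$ for $\|y\|\le1$ and $W=0$ for $\|y\|\ge3$. With respect to the maximum norm, the first derivative of $\varrho$ is at most $2$ and the second is at most $8D/\varrho$. So the size and Lipschitz constant of $W$ are $O(\|\mathbf a\|)$, uniformly in $D$.

Let $P$ be admissible and let $\sigma$ be live of type $S\supset P$. Call a block $T\subset S$ *upper* if $T\cup P=S$, and *lower* otherwise. Consider the field
$$
\zeta\big(\|y_{\rm low}-y^\sigma_{\rm low}\|\big)\;W\big(y_{\rm up}-y^\sigma_{\rm up};\ \dot y^\sigma_{\rm up}\big),
$$
acting on the upper blocks. It is divergence-free, since its first factor depends only on other variables. Let $v^P$ be the sum of these fields over all such $\sigma$.

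Terms of the same type have disjoint supports, and block $T$ is moved only by terms of type $T\cup P$. So $v^P$ is bounded and Lipschitz in $(\theta,y)$, for the maximum norm, with constants independent of $k$. For every live $\sigma$ of type $S\supset P$,
$$
\|y_T-y_T^\sigma\|\le1\ \text{ for all }T\subset S\quad\Longrightarrow\quad v_T^P=\dot y_T^\sigma\ \text{ for all }T\subset S. \tag{3}
$$

Let $v$ be the average of $v^{P_a(\theta)}$ over $a\in[\delta,2\delta]$, multiplied by a smooth cutoff in $|x|$ that vanishes near $0$ and equals $1$ on $[1/2,1]$. The weight of each $v^P$ is Lipschitz and vanishes unless $P$ is admissible. Hence $v$ is Lipschitz in $(x,y)$, uniformly in $k$. Its flow fixes $x$ and preserves volume. It preserves the conditions $y_T\in Y$, because the paths stay at distance greater than $3$ from $\partial Y$. By Grönwall's inequality, its Euclidean biLipschitz constant is at most a constant times $\sqrt k$, which is less than $A$.

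For $|x|\ge1/2$ and $S\supset P(\theta)$, property (3) holds for $v$. So each product in the following formula, with $y^\sigma(t)$ in place of $y^\sigma(3)$, is constant along trajectories. The flow therefore carries $Z_j^0$ onto the set $Z_j$ of points $(x,y)\in B^s\times\mathbb R^k\times Y^{\mathcal T}$ with
$$
\chi(|x|)\sum_{S\supset P(\theta)}\psi_S(\theta)\sum_{\sigma\text{ live of type }S}\ \prod_{T\subset S}\varphi\big(y_T-y_T^\sigma(3)\big)\ \ge\ \gamma. \tag{4}
$$
For $T=\emptyset$, $\varphi$ here means the indicator of $[-1,1]^k$. Neither the grid centers nor $\mathrm{col}'$ appear in (4).

Finally, choose $u_0$ uniformly in $\frac14B^q$. Apply to $u$ a volume-preserving $C$-biLipschitz mapping, supported in $B^q$, that translates $\frac14B^q$ by $u_0$. The flow of a smooth divergence-free field supported in $B^q$ and equal to $u_0$ on $\frac12B^q$ does this.

Let $g_j$ be the composition of the three mappings of this section. It preserves volume and is $A^Cr^{-O(1)}$-biLipschitz on $\Omega_j$. Provided $A^Cr\le1/4$,
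$$
g_j(\Omega_j)\ \text{ coincides with }\ Z_j\times B^q\ \text{ outside }\ \{|u-u_0|\le A^Cr\}. \tag{5}
$$
The symmetric difference of these sets has relative volume at most $A^Cr^q$, as it had before the last two mappings.

## 4 Indistinguishability

We reduce to two kinds of access to the complex. A *range query* $(S,\lambda,z)$, with $\lambda$ a chain weight, returns all live cells $\sigma$ of type $S$ with $\|z(\sigma,\lambda)-z\|\le8$. A *seed* is an independent uniform live cell of type $[s]$. Each cell is returned with the marks of all its faces.

**Lemma 8.** *On the event of Lemma 7, an oracle call to $Z_j$ can be simulated with $A^C$ seeds and range queries, with failure probability at most $e^{-A}$. The simulation does not depend on $j$.*

*Proof.* For each $S$, one range query finds all cells contributing to (4), and returns at most $J$ cells. To compute $\mathrm{col}$ of a face, explore its component. The neighbors of a cell $\sigma$ are among the answers to range queries at $z(\sigma,\lambda)$, with $\lambda$ in a finite net. So a membership test costs a number of range queries bounded independently of $k$.

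For sampling, fix $x$ and let $P=P(\theta)$. The slice of $Z_j$ lies in the union, over live $\sigma$ of type $P$, of the sets
$$
\{y:\ \|y_T-y^\sigma_T(3)\|\le1\text{ for }T\subset P,\quad y_T\in Y\text{ otherwise}\}.
$$
These sets are disjoint and have equal volumes. Their number is $\prod_{\emptyset\ne T\subset P}m_T$, which is $2^{jk}$ times a number independent of $j$. Let $U$ be the set with these unions as slices. The $x$-marginal of the uniform law on $U$ is then independent of $j$.

Draw $x$ from this marginal, take $\sigma$ to be the $P$-face of a new seed, and draw $y$ uniformly from its set. Accept if $(x,y)\in Z_j$. The volume of $U$ is at most that of $B^s\times[-1,1]^k\times Y^{\mathcal T}$, so the acceptance probability is at least $A^{-C}$. Repeat up to $A^{C+1}$ times. ∎

**Lemma 9.** *An algorithm using at most $Q$ seeds and range queries distinguishes $j=0$ from $j=1$ with advantage at most $C(JQ)^{2^s+1}K^{-1/3}$.*

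*Proof.* We may assume that the algorithm is deterministic, that it draws $Q$ seeds first, and that $(JQ)^{2^s+1}\le K^{1/3}$.

*Seeds and thresholds.* Except with probability $sQ^2b^{-k}$, no two seeds share a face of singleton type. Given this event, their labels have the same law for both $j$. Fix these labels. The number of live cells is deterministic, so conditioning on the seeds just conditions their faces to be kept. We realize this by giving those faces priority $0$.

Put $\vartheta_S=m_S/K\le1/4$. Call a cell of type $S$ *low* if its priority is at most $\vartheta_S$, and *open* if its priority is at most $1/2$. Apply Hoeffding's inequality and a union bound over sibling classes. Except with probability $1/K$, "kept" and "low" agree on all cells whose priority is not within $K^{-1/3}$ of $\vartheta_S$. In particular, all kept cells are then open.

*Answering queries.* We maintain lists of *accepted* and *rejected* cells. Initially the faces of the seeds are accepted. A cell is *dead* if it has a rejected face, and *new* if it is neither accepted nor dead. The empty face counts as accepted and low.

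Given $(S,\lambda,z)$, fix $i$ in the smallest set of the chain. A *front face* is a face whose type contains $i$. The vector $z(\sigma,\lambda)$ involves only marks of front faces. For a front face $\tau$, let $\tau^-$ be the face obtained by removing $i$ from its type. Call $\sigma$ a *candidate* if its front faces are open and $\|z(\sigma,\lambda)-z\|\le8$.

While a new candidate exists, *pick* the lexicographically first one. Go through its new front faces $\tau$ in order of increasing size, skipping those that have become dead. *Test* the pair $(\tau,\tau^-)$: accept both if both are low, and otherwise reject $\tau$. When no new candidate remains, return the accepted cells in range.

Accepted cells are closed under taking faces. After a pick, every front face of the picked cell is accepted or dead. The answers are correct provided kept cells are open and "low" agrees with "kept" on the tested cells. The candidates of one query are adjacent in $\mathcal G$. So by Lemma 7, we may stop after $JQ$ picks at a cost of $1/K$ in probability. At most $Q_1=2^{s+1}JQ$ cells are then accepted or tested.

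*Conditional laws.* The *history* records the picks, the test outcomes and the marks of accepted cells. Let $\mathcal N$ be a set of cells that are new just before a pick, and let $\mathcal E$ be an event concerning their marks. We claim that
$$
\Pr[\text{all cells of }\mathcal N\text{ are open, and }\mathcal E\mid\text{history}]\le\Pr[\mathcal E]. \tag{6}
$$
Make the cells of $\mathcal N$ non-open and change their marks arbitrarily. This creates no candidates, removes no earlier pick, and changes no test outcome. So the history is unchanged. Now fix all random data outside $\mathcal N$. If the history is possible with these data, it occurs whenever all cells of $\mathcal N$ are non-open, an event of probability $2^{-|\mathcal N|}$. The event in (6) has probability $2^{-|\mathcal N|}\Pr[\mathcal E]$. This proves (6).

*Bad picks.* Call a pick *bad* if

- (a) some new front face $\tau$ has $\tau^-$ accepted, or
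- (b) some new face has been tested before.

Every face of a new cell $\sigma$ is new or accepted. Let $\mathcal U$ be the family of types of its new faces, which is closed upward. Put
$$
\mathcal V=\{T\subset S:\ T\cup P^*\in\mathcal U\}\ \supset\ \mathcal U.
$$
For $T\in\mathcal V$, block $z_T$ contains a mark of a new front face with coefficient at least $1/s$. By (6), the conditional probability that $\sigma$ is a candidate is at most
$$
(16s/\ell)^{k|\mathcal V|}\le K^{-|\mathcal V|}.
$$
There are at most $Q_1^{2^s}K^{|\mathcal U|}$ cells with a given $\mathcal U$. In case (a), the type of $\tau^-$ lies in $\mathcal V\setminus\mathcal U$, because $i\in P^*$. In case (b), one new label is determined by a tested cell, so the count is at most $CQ_1^{2^s}K^{|\mathcal U|-1}$. Either way we gain a factor $1/K$. A bad pick therefore occurs during the run with probability at most $CQ_1^{2^s+1}/K$.

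*Comparison.* Stop the run at the first bad pick. Until then, the tests concern disjoint pairs of nonempty cells, none of them a face of a seed. Condition on all marks and on the set of open cells. Their joint law does not depend on $j$. A test on cells of types $T\cup\{i\}$ and $T$ fails if one of them is not open. Otherwise it succeeds, independently of the past, with probability
$$
4\,\vartheta_T\,\vartheta_{T\cup\{i\}}=4\,b^k(2b)^k/K^2,
$$
which does not depend on $j$. So the stopped runs have the same law. Finally, the probability that some tested priority lies within $K^{-1/3}$ of its threshold is at most $4Q_1K^{-1/3}$. Adding the exceptional probabilities proves the lemma. ∎

*Proof of Proposition 2.* Let $c_0\ge1$ be an absolute integer constant such that $g_j$ is $A^Cr^{-c_0}$-biLipschitz. Choose
$$
q=2\nu(c_0+2)+3.
$$
Let $r=A^{-C'}$, where $C'$ depends only on $q$ and exceeds all the exponents $C$ above by a large factor. Put $L=r^{-c_0-2}$. Since $A=h^{Ck}$, we have $L=e^{c_1k}$ with $c_1$ independent of $k$. Enlarging $C'$, we may assume that the dimension, which is at most $2^{s+1}k$, is at most $c_1k$.

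The mappings $g_j$ are $L$-biLipschitz. Dilating all bodies by $1/r$ gives property 1. Property 2 follows from (2) and the volume estimate after (5).

For property 3, compare a run on $g_j(\Omega_j)$ with a run on $Z_j\times B^q$. The latter is independent of $u_0$. So each of its membership queries falls in the tube of (5) with probability at most $(4A^Cr)^q\le r^{q-1}$. The uniform laws on the two sets are within $r^{q-1}$ in total variation. Hence the runs can be coupled to agree, except with probability at most $L^\nu r^{q-1}=r^2L^{-\nu}$.

By Lemma 8, the run on $Z_j\times B^q$ can be simulated with $Q\le L^\nu/r$ seeds and range queries. Both $Q$ and $L$ are at most $h^{Ck}$, with $C$ depending only on $q$, while $K\ge h^{\kappa k}$. Choose $\kappa$ large enough that the bound of Lemma 9 is at most $rL^{-\nu}$ for large $k$. Together with the failure probabilities of Lemmas 7 and 8, the total advantage is at most $L^{-\nu}$. ∎

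## References

Y. Abbasi-Yadkori. Fast mixing random walks and regularity of incompressible vector fields. arXiv:1611.09252, 2016.

Y. Abbasi-Yadkori, P. L. Bartlett, V. Gabillon, and A. Malek. Hit-and-Run for sampling and planning in non-convex spaces. *AISTATS*, 2017. arXiv:1610.08865.

A. Andreotti and T. Frankel. The Lefschetz theorem on hyperplane sections. *Annals of Mathematics*, 69, 1959.

I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 2, 1987.

A. Ben-Hamou, R. I. Oliveira, and Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869, 2017.

A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

K. Chandrasekaran, D. Dadush, and S. Vempala. Thin partitions: Isoperimetric inequalities and sampling algorithms for some nonconvex families. *SODA*, 2010.

A. Costa and M. Farber. Large random simplicial complexes, I. *Journal of Topology and Analysis*, 8, 2016.

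M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1991.

R. Eldan. A polynomial number of random points does not determine the volume of a convex body. arXiv:0903.2634, 2009.

V. Kanade, F. Mallmann-Trenn, and V. Verdugo. How large is your graph? arXiv:1702.03959, 2017.

J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 120, 1965.

S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.
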